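# Neighbor Systems, Direction Sets, and the Limits of Compression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shioura (2012) proved that a neighbor system becomes a jump system when the values of each coordinate are replaced by their ranks. We determine how far this compression theorem extends when more directions are admitted. Call a finite set of integer vectors a $D$-neighbor system if optimality along the directions in $D$ implies global optimality for every separable convex function. If $D$ consists of $\{0,\pm1\}$-vectors, with supports of any size, then steps of $\ell_\infty$-length at most 2 certify optimality after compression. In contrast, adding any one direction to the usual ones in the plane gives systems with at most $m$ values per coordinate for which every monotone rescaling needs steps longer than $m/16$. Length $m-1$ is trivially sufficient. This settles the question for all finite direction sets that contain the usual directions and are closed under zeroing components. We also show that, for every finite $D$, compression leaves proper neighbors at a distance bounded independently of the dimension. The bound is exponential in the number of slopes of $D$, and planar examples show that this is necessary.

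## 1 Introduction

Neighbor systems, due to Hartvigsen [6], are sets of integer vectors that may have large holes and still admit a greedy algorithm. Let $E$ be a set of $n$ elements. All systems $\mathcal F\subseteq\mathbb Z^E$ in this paper are finite and nonempty. The *box* $[x,y]$ consists of the integer vectors whose components lie between those of $x$ and $y$, endpoints included.

A *direction set* is a finite nonempty set $D=-D$ of primitive integer vectors. A vector is *parallel to $D$* if it is a positive multiple of a member of $D$. Let $D_{\rm H}$ be the set of $\{0,\pm1\}$-vectors with support of size one or two. A *neighbor system* is a set $\mathcal F$ that satisfies the following axiom with $D=D_{\rm H}$.

> **(NS$_D$)** If $x,y\in\mathcal F$ and $x(e)\ne y(e)$, then some $z\in\mathcal F\cap[x,y]$ has $z(e)\neq x(e)$ and $z-x$ parallel to $D$.

If $z$ can always be chosen with $\|z-x\|_1\le2$, then $\mathcal F$ is a *jump system* in the sense of Bouchet and Cunningham [2].

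**Compression.** The values $z(e)$, $z\in\mathcal F$, are the *levels* of $e$. We write $m(\mathcal F)$ for the largest number of levels of a coordinate. A *rescaling* of $\mathcal F$ is obtained by applying a strictly increasing integer-valued map to the levels of each coordinate. The *compression* $\hat{\mathcal F}$ is the rescaling $x\mapsto\hat x$ that replaces every level by its rank. It minimizes all coordinate distances among rescalings.

We call $y\in\mathcal F$ a *proper neighbor* of $x\in\mathcal F$ if, for some $e$, the point $y$ is the only $z\in\mathcal F\cap[x,y]$ with $z(e)\ne x(e)$. Such an $e$ is a *witness*. This relation is invariant under rescaling, and on neighbor systems it agrees with the one defined by Shioura (cf. [10, Lemma 3.7]). His structure theorem is our starting point.

**Theorem 1.1** ([10, Theorem 3.1 and Lemma 3.2])**.** *The compression of a neighbor system is a jump system.*

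Thus long steps in a neighbor system are an artifact of the coordinates. We ask for which direction sets this remains true.

**Test Sets.** A set $M=-M$ of nonzero integer vectors is a *test set* for $\mathcal F$ if the following holds for every separable convex $f:\mathbb R^E\to\mathbb R$: whenever $x\in\mathcal F$ does not minimize $f$ on $\mathcal F$, some $z\in\mathcal F$ has $z-x\in M$ and $f(z)<f(x)$. Jump systems have the test set $\{v: 0<\|v\|_1\le 2\}$ [1]. For neighbor systems, the vectors parallel to $D_{\rm H}$ form a test set [10, Theorem 6.2].

We take these properties as definitions.

- $\mathcal F$ is a *$D$-neighbor system* if the integer vectors parallel to $D$ form a test set.
- $\mathcal F$ is a *$K$-jump system*, for a positive integer $K$, if $\{v:0<\|v\|_\infty\le K\}$ is a test set.

As shown in Section 2, every $D$-neighbor system satisfies (NS$_D$), so the $D_{\rm H}$-neighbor systems are exactly the neighbor systems. Also, $\mathcal F$ is a $D$-neighbor system if and only if all edges of $\operatorname{conv}(\mathcal F\cap B)$ are parallel to $D$ for every box $B$. This is the analogue of the polyhedral characterization in [10, Theorem 4.3].

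We call $D$ *ternary* if $D\subseteq\{0,\pm1\}^E$. We call it *hereditary* if every nonzero vector obtained from a member of $D$ by zeroing components is parallel to $D$. The set $D_{\rm H}$ has both properties.

**Example 1.2.** The following are $D$-neighbor systems for ternary $D$: every subset of $\{0,1\}^E$, the integer points of an integral polytope with a totally unimodular constraint matrix, and the isotone maps from a poset $E$ to an arbitrary finite subset of $\mathbb Z$. In the last two cases the hull of every box restriction has a totally unimodular description.

**Our Results.** We first extend Theorem 1.1 to all ternary $D$. The compression of a $D$-neighbor system then has a test set contained in $D\cup2D$, and we identify the smallest set that always works (Theorem 3.1).

Our main lower bound shows that one cannot go further. Add any one direction, with its negative, to $D_{\rm H}$ in the plane. Then there are systems, with $m=m(\mathcal F)$ arbitrarily large, such that no rescaling is a $K$-jump system with $K\le m/16$ (Theorem 4.1). This is optimal up to the constant. A polynomial lower bound persists if rescalings are replaced by arbitrary isomorphisms of the proper-neighbor graph into any fixed dimension. Consequently, for hereditary $D\supseteq D_{\rm H}$, an analogue of Theorem 1.1 holds exactly when $D$ is ternary (Corollary 4.2).

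One consequence of Theorem 1.1 survives for every $D$. Suppose the entries of $D$ are bounded by $\Delta$ and determine $r$ absolute slopes. Then proper neighbors in a $D$-neighbor system differ in rank by at most $2r\Delta^4\binom{2r}{r}$, in any dimension (Theorem 5.1). We construct planar systems, with $\Delta\le r$ and $r$ unbounded, in which they differ by at least $2^{r/4}$ (Theorem 5.2).

Finally, the threshold between entries 1 and 2 remains if only (NS$_D$) is assumed (Theorem 6.1).

**Related Work.** Test sets based on conformal decomposition go back to Graver [5], and their use for separable convex objectives to Murota, Saito and Weismantel [7]. Onn and Rothblum [8] study optimization over sets with prescribed edge directions. The adjacency condition of Section 2 is the one used by Shao and Xu [9] to define valuated jump systems. The proof of their Lemma 2 splits a pair at a best point on an intermediate level, as does our Lemma 3.2. We know of no earlier extension of Theorem 1.1 to other directions, and of no lower bound for one.

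**Organization of This Paper.** Section 2 collects basic facts. Section 3 treats ternary directions, and Section 4 proves the main lower bound. Section 5 studies the rank distance between proper neighbors, and Section 6 the axiom (NS$_D$) alone.

## 2 Preliminaries

Distinct $x,y\in\mathcal F$ are *adjacent* if some linear function, possibly zero, attains its maximum over $\mathcal F\cap[x,y]$ exactly at $x$ and $y$. Adjacency is unaffected by restricting $\mathcal F$ to a box containing both points. An adjacent pair spans an edge of $\operatorname{conv}(\mathcal F\cap[x,y])$. Conversely, two consecutive points of $\mathcal F$ on an edge of $\operatorname{conv}(\mathcal F\cap B)$ are adjacent, for any box $B$.

**Proposition 2.1.** *For distinct $x,y\in\mathcal F$ there are $\lambda_k>0$ and points $z_k\in\mathcal F\cap[x,y]$ adjacent to $x$ such that*
$$y-x=\sum_k\lambda_k(z_k-x).\tag{2.1}$$
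*Every separable convex $f$ then satisfies*
$$f(y)-f(x)\ge\sum_k\lambda_k\bigl(f(z_k)-f(x)\bigr).\tag{2.2}$$

*Proof.* The point $x$ is a vertex of $\operatorname{conv}(\mathcal F\cap[x,y])$, so $y-x$ lies in the cone generated by the edges at $x$. Taking the first point of $\mathcal F$ after $x$ on each edge gives (2.1).

Write $f(z)=\sum_ef_e(z(e))$. If $x(e)\ne y(e)$, convexity gives
$$f_e(z_k(e))-f_e(x(e))\le\frac{z_k(e)-x(e)}{y(e)-x(e)}\bigl(f_e(y(e))-f_e(x(e))\bigr).$$
Multiply by $\lambda_k$ and sum over $k$ and $e$. □

**Proposition 2.2.**
(i) *An adjacent pair is the set of minimizers on $\mathcal F$ of some separable convex function.*
(ii) *$M$ is a test set for $\mathcal F$ if and only if it contains $y-x$ for all adjacent $x,y$.*
(iii) *A proper neighbor of $x$ is adjacent to $x$.*
(iv) *Any $x,y\in\mathcal F$ are joined by a coordinatewise monotone path in $\mathcal F$ in which each point is a proper neighbor of the preceding one.*

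*Proof.* (i) Take the negative of the linear function in the definition of adjacency, and add a large multiple of the $\ell_1$-distance to $\operatorname{conv}[x,y]$.

(ii) Sufficiency follows from (2.2). For necessity, subtract $\varepsilon\langle y-x,z\rangle$ from the function in (i). For small $\varepsilon>0$, the only point better than $x$ is $y$.

(iii) Let $y$ be a proper neighbor of $x$ with witness $e$. Some $z_k$ in (2.1) has $z_k(e)\ne x(e)$, and hence equals $y$.

(iv) Choose $e$ with $x(e)\ne y(e)$. Among the points $z\in\mathcal F\cap[x,y]$ with $z(e)\ne x(e)$, one that is $\ell_1$-closest to $x$ is a proper neighbor of $x$. Continue from $z$. □

By (ii), $\mathcal F$ is a $D$-neighbor system exactly when the differences of adjacent points are parallel to $D$. This gives the edge characterization stated in Section 1, and together with (2.1) it gives (NS$_D$). It also shows that $D$-neighbor systems and $K$-jump systems are closed under restriction to boxes.

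**Remark 2.3.** Let $u,v\in\mathcal F\subseteq\mathbb Z^2$ be adjacent and differ in both coordinates. The segment $uv$ cuts their rectangle into two closed triangles. On one of them, the linear function certifying adjacency is everywhere at least its value at $u$. That triangle is *empty*, meaning that it contains no point of $\mathcal F$ other than $u$ and $v$.

## 3 Compression for Ternary Directions

### 3.1 Result

For a ternary direction set $D$, put
$$D^+=D\cup\{2d\mid d\in D,\ 2d=d'+d''\text{ for some distinct }d',d''\in D\}.$$

**Theorem 3.1.** *Let $D$ be ternary. Then $D^+$ is a test set for the compression of every $D$-neighbor system. No proper subset of $D^+$ has this property.*

All vectors in $D_{\rm H}^+$ have $\ell_1$-norm at most 2. Together with [10, Theorem 6.2], this recovers Theorem 1.1.

### 3.2 Proof of Theorem 3.1

The first lemma holds for an arbitrary system $\mathcal F$.

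**Lemma 3.2.** *Let $x,y$ be adjacent, and suppose that $e$ has a level strictly between $x(e)$ and $y(e)$. Then some $z\in\mathcal F$ on such a level is adjacent to both $x$ and $y$. This point is not on the segment $xy$.*

*Proof.* By Proposition 2.2 (i), some separable convex $f$ vanishes at $x,y$ and is positive elsewhere on $\mathcal F$. Let $\mu>0$ be its minimum over the points of $\mathcal F$ on the intermediate levels of $e$. Let $Z$ be the set of those points that attain $\mu$, and let $z$ be a vertex of $\operatorname{conv}Z$.

Write $z-x=\sum_k\lambda_k(z_k-x)$ as in (2.1). No $z_k$ equals $x$ or $y$, so all $f(z_k)$ are positive. Let $A=\{k\mid z_k(e)\ne x(e)\}$. For $k\in A$ we have $f(z_k)\ge\mu$, and comparing $e$-components gives $\sum_{k\in A}\lambda_k\ge1$. By (2.2),
$$\mu=f(z)\ge\sum_k\lambda_kf(z_k)\ge\mu\sum_{k\in A}\lambda_k\ge\mu .$$
Hence every $k$ belongs to $A$, every $z_k$ belongs to $Z$, and $\sum_k\lambda_k=1$. Since $z$ is a vertex, $z_k=z$ for all $k$. So $z$ is adjacent to $x$, and symmetrically to $y$. The segment between adjacent points contains no third point of $\mathcal F$. □

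**Lemma 3.3.** *Let $D$ be ternary and $\mathcal F$ a $D$-neighbor system. If $x$ and $y=x+\alpha d$ are adjacent, where $d\in D$ and $\alpha>0$, then $\hat y-\hat x\in\{d,2d\}\cap D^+$.*

*Proof.* If no coordinate has a level strictly between those of $x$ and $y$, then $\hat y-\hat x=d$. Otherwise, let $e$ be any coordinate with such a level. Let $\delta\le\alpha/2$ be the least distance from an intermediate level of $e$ to $\{x(e),y(e)\}$. We may assume that it is attained at $x(e)$.

Apply (2.1) to $x$ and a point on that level. This gives a point $u$ on that level adjacent to $x$. As $D$ is ternary, $\|u-x\|_\infty=\delta$.

Let $B$ be the smallest box containing $x,y,u$. Lemma 3.2, applied to $\mathcal F\cap B$, gives $z\in\mathcal F\cap B$ with
$$z=x+td',\qquad y=z+(\alpha-t)d'',\qquad 0<t<\alpha,\quad d',d''\in D.$$
Since $\alpha d=td'+(\alpha-t)d''$, both $d'$ and $d''$ agree with $d$ on $\operatorname{supp}(d)$. As $z$ is off the segment $xy$, we have $d'(l)\ne0$ for some $l\notin\operatorname{supp}(d)$. The $l$-component of the equation forces $t=\alpha/2$ and $d''(l)=-d'(l)$. Thus $2d=d'+d''\in D^+$. Since $z\in B$,
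$$\alpha/2=|z(l)-x(l)|\le|u(l)-x(l)|\le\delta.$$

So the midpoint is the only intermediate level of $e$. The point $z$ shows that every coordinate in $\operatorname{supp}(d)$ has its midpoint as a level, so the argument applies to each of them. Therefore $\hat y-\hat x=2d$. □

Now let $\hat x,\hat y$ be adjacent in $\hat{\mathcal F}$, as certified by a linear function $w$. Suppose that $x,y$ are not adjacent in $\mathcal F$. Then no $z_k$ in (2.1) equals $y$, so $w(\hat z_k-\hat x)<0$ for all $k$. By Lemma 3.3, $z_k-x$ is a positive multiple of $\hat z_k-\hat x$. Hence $w(y-x)<0$. Exchanging $x$ and $y$ gives $w(x-y)<0$, a contradiction.

Thus $x,y$ are adjacent, and $\hat y-\hat x\in D^+$. By Proposition 2.2 (ii), $D^+$ is a test set.

For minimality, consider $\{0,d\}$ for $d\in D$, and $\{0,d',2d\}$ for $2d=d'+d''$ as in the definition of $D^+$. These are $D$-neighbor systems, and each is a translate of its compression. The pair $0,d$ is adjacent in the first set. The pair $0,2d$ is adjacent in the second, because $d'\notin[0,2d]$. This proves Theorem 3.1.

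## 4 Lower Bounds for Other Directions

### 4.1 Results

Let $G(\mathcal F)$ be the undirected graph joining each point of $\mathcal F$ to its proper neighbors.

**Theorem 4.1.** *Let $0<p<q$ be coprime, and let $D=\pm\{(1,0),(0,1),(1,1),(p,q)\}$. For every $h\ge1$ there is a $D$-neighbor system $\mathcal H\subseteq\mathbb Z^2$, with $m=m(\mathcal H)=2^{h+2}-2$, that has the following properties.*
(i) *If a rescaling of $\mathcal H$ is a $K$-jump system, then $K>m/16$.*
(ii) *If $\mathcal J\subseteq\mathbb Z^N$ is a $K$-jump system and $G(\mathcal J)$ is isomorphic to $G(\mathcal H)$, then $m<192K(73NK^2)^{N-1}$. In particular, $K=\Omega(m^{1/(2N-1)})$ for fixed $N$.*

The compression of any set with $m(\mathcal F)=m\ge2$ is an $(m-1)$-jump system, so (i) is optimal up to the constant.

**Corollary 4.2.** *For a hereditary direction set $D\supseteq D_{\rm H}$, the following are equivalent.*
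(a) *$D$ is ternary.*
(b) *For some $K$, every $D$-neighbor system has a rescaling that is a $K$-jump system.*
(c) *For some $K$ and $N$, every $D$-neighbor system $\mathcal F$ has $G(\mathcal F)$ isomorphic to $G(\mathcal J)$ for a $K$-jump system $\mathcal J\subseteq\mathbb Z^N$.*

*Proof.* Theorem 3.1 gives (a)⇒(b). Rescaling preserves proper neighbors, which gives (b)⇒(c).

A primitive vector that is not ternary has two nonzero components of different absolute values. So if (a) fails, then $D$ contains, after permuting and reflecting coordinates, a vector $(p,q,0,\dots,0)$ with $0<p<q$. Embedding $\mathcal H$ in these two coordinates refutes (c). □

### 4.2 Proofs

#### 4.2.1 The construction

We take the grid points in a strip of constant width, using a grid that is coarse in the middle and fine at both ends. Compression turns the strip into an hourglass.

Put $\theta=p/q$ and $P_0=\{0,1\}$. Obtain $P_{i+1}$ from $P_i$ by inserting $a+\theta(b-a)$ between every two consecutive elements $a<b$. Define
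$$A=\bigcup_{i=0}^{h-1}(i+P_{i+1}),\qquad X=(-A)\cup A,\qquad Y=(-A)\cup(1+A),$$
$$\mathcal H=\{(s,t)\in X\times Y\mid s\le t\le s+1\}.$$
Multiplication by $q^h$ makes $\mathcal H$ integral; we keep the rational coordinates in the proof. The level sets are $X$ and $Y$. Since $|A|=2^{h+1}-1$, we have $m=2|A|=2^{h+2}-2$.

The set $\mathcal H$ is invariant under $(s,t)\mapsto(-s,1-t)$. This map exchanges its two parts
$$\mathcal H^-\subseteq\{s\le0,\ t\le0\},\qquad \mathcal H^+\subseteq\{s\ge0,\ t\ge1\}.$$
The part $\mathcal H^+$ contains the product
$$\{s\in X\mid h-1+\theta\le s\le h\}\times\{t\in Y\mid h\le t\le h+\theta\},\tag{4.1}$$
whose factors have $2^{h-1}+1$ elements each.

The sets $X$ and $Y$ agree on the nonpositive axis. Between $i$ and $i+1$, for $0\le i<h$, they are $i+P_{i+1}$ and $i+P_i$, respectively. Hence:

> (∗) If $a<b$ are consecutive in $Y$ and $a<h$, then $a,b\in X$, and the only possible element of $X$ strictly between them is $a+\theta(b-a)$.

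**Lemma 4.3.** *If $u,v$ are adjacent in $\mathcal H$, then $v-u$ is parallel to $D$, and $u(2),v(2)$ are equal or consecutive in $Y$.*

*Proof.* For horizontal and vertical pairs this follows from the convexity of the strip. Otherwise, assume $u(1)<v(1)$. If $u(2)>v(2)$, then both remaining corners of the rectangle belong to $\mathcal H$, contrary to Remark 2.3. So $u(2)<v(2)$.

By the symmetry of $\mathcal H$, we may assume that the empty triangle has the corner $(v(1),u(2))$. This grid point is not in $\mathcal H$, so $a:=u(2)<v(1)\le h$. By (∗), $(a,a)\in\mathcal H$. This point lies on the bottom side of the triangle, and therefore $u=(a,a)$.

Let $b$ be the successor of $a$ in $Y$. We have $v(2)\ge b$ and $v(2)\ge v(1)$.

- If $v(1)\ge b$, then $(b,b)\in\mathcal H$ lies in the triangle. So $v=(b,b)$, and the direction is $(1,1)$.
- If $v(1)<b$, then $v(1)=a+\theta(b-a)$ by (∗). Since $b-a\le1$, the point $(v(1),b)$ belongs to $\mathcal H$. It lies on the right side of the triangle, so it equals $v$, and the direction is $(p,q)$. □

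Thus $\mathcal H$ is a $D$-neighbor system.

#### 4.2.2 Proof of Theorem 4.1 (i)

We use a coarse form of the integral convexity of Favati and Tardella [4].

**Lemma 4.4.** *If $\mathcal J$ is a $K$-jump system, then every $c\in\operatorname{conv}\mathcal J$ is within $\ell_\infty$-distance $K$ of $\mathcal J$.*

*Proof.* Fix $e$, and cut $\operatorname{conv}\mathcal J$ by the hyperplane $z(e)=c(e)$. Each vertex of the section is a point of $\mathcal J$ or lies on an edge, between two adjacent points of $\mathcal J$. By Proposition 2.2 (ii), these points belong to $\mathcal J'=\{z\in\mathcal J\mid |z(e)-c(e)|\le K\}$. So $c\in\operatorname{conv}\mathcal J'$. The set $\mathcal J'$ is again a $K$-jump system, and we repeat the argument for the other coordinates. □

Let $\mathcal J$ be a rescaling of $\mathcal H$, translated so that the origin is mapped to itself. Then $\mathcal J$ lies in the union of the nonnegative and nonpositive quadrants.

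By (4.1) and symmetry, $\operatorname{conv}\mathcal J$ contains an axis-parallel square of side $2^{h-1}$ in each of these quadrants. By convexity, it contains such a square with center on the line $s+t=0$. One corner of that square has components of opposite signs, both of absolute value at least $2^{h-2}$. Its distance from $\mathcal J$ is at least $2^{h-2}>m/16$. Lemma 4.4 completes the proof.

#### 4.2.3 Proof of Theorem 4.1 (ii)

Let $\psi:\mathcal H\to\mathcal J$ be the isomorphism. Unmarked norms are $\ell_\infty$-norms.

By Lemma 4.3, every edge between $\mathcal H^-$ and $\mathcal H^+$ meets the row
$$C=\{(-1,0),\ (-\theta,0),\ (0,0)\}.$$
This row is a path in $G(\mathcal H)$. Translate $\mathcal J$ so that $\psi(-\theta,0)=0$. Edges of $G(\mathcal J)$ have length at most $K$, so the points of $\psi(C)$ have norm at most $K$.

Put $b=\psi(h,h+1)$ and $\beta=\|b\|$. By Lemma 4.3, the graph distance from $0$ to $b$ is at least $|A|=m/2$. By Proposition 2.2 (iv), it is at most $\|b\|_1$. Hence $\beta\ge m/(2N)$. If $\beta<6K$, then $m<12NK$ and we are done. So assume $\beta\ge6K$.

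Let $a\in\psi(\mathcal H^-)$. A monotone path in $\mathcal H^-$ has at most $m$ edges, so $\|a\|\le Km\le2NK\beta$. We show that $a$ is close to the line $\mathbb Rb$.

Subdivide the segment $ab$ into pieces of length at most 1. Using Lemma 4.4, replace each inner subdivision point by a point of $\mathcal J$ within distance $K$, and join successive points by monotone paths. This gives a walk from $a$ to $b$ that stays within distance $2K$ of the segment. The walk meets $\psi(C)$. Hence some $c=\lambda a+(1-\lambda)b$, with $0\le\lambda\le1$, has $\|c\|\le3K$.

From $b=c+\lambda(b-a)$ we obtain
$$\lambda\ge\frac{\beta-3K}{\beta+\|a\|}\ge\frac1{2(1+2NK)}\ge\frac1{6NK}.$$
So $a$ is within distance $\|c\|/\lambda\le18NK^2$ of $\mathbb Rb$.

Choose $e$ with $|b(e)|=\beta$. There are at most $2Km+1\le 3Km$ possible values of $a(e)$. Every other component $a(l)$ is within $36NK^2$ of $a(e)b(l)/b(e)$. Using (4.1), we conclude that
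$$m^2/64<4^{h-1}\le|\mathcal H^-|\le3Km\,(73NK^2)^{N-1}.$$
This proves (ii).

## 5 Rank Distance between Proper Neighbors

### 5.1 Results

Define
$$\omega(\mathcal F)=\max\{\|\hat y-\hat x\|_\infty\mid y\text{ is a proper neighbor of }x\},$$
with $\omega=0$ for a single point. Theorem 1.1 implies $\omega\le2$ for neighbor systems. A bound of this kind holds for every direction set. Put
$$\Delta=\max_{d\in D}\|d\|_\infty,\qquad R=\bigl\{|d(i)/d(j)|\bigm| d\in D,\ i,j\in\operatorname{supp}(d)\bigr\},\qquad r=|R|\le\Delta^2 .$$

**Theorem 5.1.** *Every $D$-neighbor system $\mathcal F$ satisfies $\omega(\mathcal F)\le2r\Delta^4\binom{2r}{r}$.*

**Theorem 5.2.** *For every power of two $\Delta\ge4$, there are a direction set $D\supseteq D_{\rm H}$ in $\mathbb Z^2$, with largest entry $\Delta$ and with $r\ge\Delta$, and a $D$-neighbor system $\mathcal F$ such that*
$$\omega(\mathcal F)\ge\max\{2^{r/4},\ (2\Delta)^{\Delta/4}\}.$$

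For these direction sets the worst case is therefore $2^{\Theta(r)}$. In terms of $\Delta$ alone, it lies between $2^{\Omega(\Delta\log\Delta)}$ and $2^{O(\Delta^2)}$. We do not determine the latter exponent.

### 5.2 Proofs

#### 5.2.1 Proof of Theorem 5.1

Let $T\subseteq\mathbb R$ be finite and $\varphi:T\to\mathbb R$. A pair $a<b$ in $T$ is a *bridge* if every point $(t,\varphi(t))$ with $a<t<b$ lies strictly above the chord from $(a,\varphi(a))$ to $(b,\varphi(b))$. The *slope* of a bridge is that of its chord. The following count is in the spirit of the cups-and-caps theorem of Erdős and Szekeres [3].

**Lemma 5.3.** *If the bridges have at most $2r+1$ distinct slopes, then every bridge $(a,b)$ satisfies $|\{t\in T\mid a\le t<b\}|\le\binom{2r}r$.*

*Proof.* Subtract an affine function so that $\varphi(a)=\varphi(b)=0$. Then $\varphi>0$ strictly between $a$ and $b$. Suppose that the bridges now have $P$ positive and $Q$ negative slopes. Then $P+Q\le2r$.

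For $t\in T$ with $a\le t<b$, let $a=t_0<\dots<t_k=t$ be all the points at which the part of the graph from $a$ to $t$ touches its lower convex hull. Successive points form bridges with positive, nondecreasing slopes. A bridge is determined by its left end and its slope. So the multiset of these $k$ slopes determines $t$.

We claim that $k\le Q$. For $1\le i\le k$, let $\tau_i$ be the least slope of a chord from $t_i$ to a later point not beyond $b$. Let $s_i$ be the first point attaining it. Then $(t_i,s_i)$ is a bridge, and $\tau_i<0$.

For $i<k$, the function $\varphi$ exceeds $\varphi(t_i)$ at all points after $t_i$ up to and including $t_{i+1}$. Thus $s_i>t_{i+1}$. The chord from $t_{i+1}$ to $s_i$ drops farther, over a shorter distance, than the chord from $t_i$. Hence $\tau_{i+1}<\tau_i$, which proves the claim.

There are $\binom{P+Q}P\le\binom{2r}r$ multisets of at most $Q$ elements drawn from $P$ values. □

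**Lemma 5.4.** *Let $\mathcal F$ be a $D$-neighbor system and $e\ne l$. On the levels of $e$, define $\varphi(t)=\min\{z(l)\mid z\in\mathcal F,\ z(e)=t\}$. Every bridge of $\varphi$ has its slope in $\{0\}\cup R\cup(-R)$. In particular, $\varphi$ is $\Delta$-Lipschitz.*

*Proof.* Let $(a,b)$ be a bridge of slope $\sigma$, and let $x,y$ attain $\varphi(a),\varphi(b)$. The linear function $z(l)-\sigma z(e)$ attains its minimum over $\mathcal F\cap[x,y]$ at $x$ and $y$, and hence at every $z_k$ in (2.1). Some $z_k$ has $z_k(e)\ne x(e)$. Its direction $d\in D$ satisfies $\sigma=d(l)/d(e)$. The last assertion follows because consecutive levels form a bridge. □

**Lemma 5.5.** *If $\mathcal F$ is a $D$-neighbor system and $\mathcal F\cap[x,y]=\{x,y\}$, then $\|\hat y-\hat x\|_\infty\le2\Delta^4\binom{2r}r$.*

*Proof.* Fix $e$, and assume $\alpha=y(e)-x(e)>0$. The points $x,y$ are adjacent. Call a level of $e$ *intermediate* if it is strictly between $x(e)$ and $y(e)$.

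*Claim.* If $B\supseteq[x,y]$ is a box and $\mathcal F\cap B$ has an intermediate level, then $B$ extends beyond $[x,y]$ by at least $\alpha/(2\Delta^3)$ in some coordinate $l\ne e$.

To prove the claim, take $z\in\mathcal F\cap B$ from Lemma 3.2. It lies outside $[x,y]$ in some coordinate $l\neq e$. After reflections and a possible exchange of $x$ and $y$, we may assume $x(l)\le y(l)<z(l)$. Put $g=z(l)-y(l)$.

Let $s$, $s'$ and $-s''$ be the slopes of $xy$, $xz$ and $zy$ in the $(e,l)$-plane. Then $s\in R\cup\{0\}$, $s',s''\in R$ and $s<s'$. Since $s/s'<1$ has denominator at most $\Delta^2$, the identity $\alpha=(s\alpha+g)/s'+g/s''$ gives
$$\frac{\alpha}{\Delta^2}\le\alpha\Bigl(1-\frac s{s'}\Bigr)=g\Bigl(\frac1{s'}+\frac1{s''}\Bigr)\le2\Delta g.$$
This proves the claim.

Divide the range from $x(e)$ to $y(e)$ into $2\Delta^4$ half-open windows of equal length. Let $I\ne\emptyset$ be the set of intermediate levels in one window. It suffices to prove $|I|\le\binom{2r}r-1$.

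Choose a minimal box $B\supseteq[x,y]$ such that all levels in $I$ occur in $\mathcal F\cap B$. By the claim, after a reflection, its upper bound $c'$ in some coordinate $l\ne e$ satisfies
$$c'\ge c+\alpha/(2\Delta^3),\qquad\text{where } c=\max\{x(l),y(l)\}.$$
Let $\varphi$ be the function of Lemma 5.4 for $\mathcal F\cap B$. By the minimality of $B$, we have $\varphi(t)=c'$ for some $t\in I$. Elements of $I$ differ by less than $\alpha/(2\Delta^4)$, so the Lipschitz property gives $\varphi>c$ on all of $I$.

On the other hand, $\varphi\le c$ at $x(e)$ and $y(e)$. The nearest levels on either side of $I$ with $\varphi\le c$ therefore form a bridge enclosing $I$. Lemma 5.3 gives the required bound. □

Now let $y$ be a proper neighbor of $x$ with witness $e$. Choose a longest coordinatewise monotone sequence $x=z_0,\dots,z_k=y$ of distinct points of $\mathcal F$. Lemma 5.5 applies to each successive pair.

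For $i<k$ we have $z_i(e)=x(e)$, and $y$ is a proper neighbor of $z_i$. So $y-z_i$ is parallel to $D$. For every coordinate $l$ and every $i\le k$, it follows that
$$|y(l)-z_i(l)|\,/\,|y(e)-x(e)|\in R\cup\{0\}.$$
Thus each coordinate changes in at most $r$ steps of the sequence. This proves Theorem 5.1.

#### 5.2.2 Proof of Theorem 5.2

We construct a hole that branches repeatedly. Its walls become steeper at each branching, so the later branches are hidden from the earlier ones.

Let $\Delta=2^L$. List the distinct numbers $k/2^j$, with integers $\Delta/2\le k\le\Delta$ and $0\le j\le L$, as
$$c_0>c_1>\dots>c_{2h},\qquad h=(L+1)\Delta/4 .$$
Each $j$ contributes an even number of equal steps, so $c_{2i}+c_{2i+2}=2c_{2i+1}$ for $0\le i<h$.

Let $D$ consist of the primitive vectors on the lines spanned by $(1,0)$, $(0,1)$ and $(\pm c_k,1)$, $0\le k\le 2h$. Then $D\supseteq D_{\rm H}$, its largest entry is $\Delta$, and $\Delta\le2h+1\le r\le4h+2$.

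Put $W_0=1$ and $\eta_0=0$. For $0\le i<h$, put
$$g_i=\frac{W_i}{2c_{2i+1}},\qquad\eta_{i+1}=\eta_i+g_i,\qquad W_{i+1}=(c_{2i}-c_{2i+1})g_i .$$
We build a set $T$ and a function $\varphi$ on it. Start with the points $0$ and $1$, where $\varphi=0$. They bound the only interval of generation 0.

An interval of generation $i<h$ has width $W_i$. If $a$ is its left end, insert the three points
$$a+c_{2i+2}g_i<a+c_{2i+1}g_i<a+c_{2i}g_i\tag{5.1}$$
and give them the value $\varphi=\eta_{i+1}$. They are interior to the interval and symmetric about its midpoint. The two intervals between them are its *children*, of generation $i+1$. Define
$$\mathcal F=\{(t,\eta_i)\mid t\in T,\ 0\le i\le h,\ \eta_i\ge\varphi(t)\}.$$
Multiplication by a common denominator makes $\mathcal F$ integral.

We have $|T|=3\cdot2^h-1$, and $(1,0)$ is a proper neighbor of $(0,0)$. Hence
$$\omega(\mathcal F)\ge3\cdot2^h-2\ge2^{h+1}\ge\max\{2^{r/4},(2\Delta)^{\Delta/4}\}.$$

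It remains to show that $\mathcal F$ is a $D$-neighbor system. The points $t\in T$ with $\varphi(t)>\eta_i$ are exactly those interior to an interval of generation $i$. If $a$ is the left end of that interval, we claim that
$$t-a\le c_{2i}(\varphi(t)-\eta_i).\tag{5.2}$$
We use downward induction on $i$. The claim is clear for the points (5.1). Any other $t$ is interior to a child with left end $a'=a+cg_i$, where $c\in\{c_{2i+2},c_{2i+1}\}$. By induction, $t-a'\le c_{2i+2}(\varphi(t)-\eta_{i+1})$. Therefore
$$t-a\le c\,(\varphi(t)-\eta_i),\tag{5.3}$$
which implies (5.2).

Let $u,v$ be adjacent and differ in both coordinates. By the mirror symmetry of $\mathcal F$, assume $u(1)<v(1)$ and $u(2)=\eta_i<v(2)$. The corner $(u(1),v(2))$ belongs to $\mathcal F$. So the empty triangle of Remark 2.3 is the lower one.

Its bottom side shows that $\varphi(t)>\eta_i$ for all $t\in T$ with $u(1)<t\le v(1)$. Since $\varphi(u(1))\le\eta_i$, the point $u(1)$ is the left end $a$ of the generation-$i$ interval containing $v(1)$. The right side of the triangle shows that $v(2)=\varphi(v(1))$.

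If $v(1)$ were interior to a child with left end $a'$, then (5.3) would put $(a',\eta_{i+1})\in\mathcal F$ in the empty triangle. So $v(1)$ is one of the points (5.1), and $v-u=g_i(c_k,1)$ for some $k$. This proves Theorem 5.2.

## 6 The Exchange Axiom Alone

### 6.1 Result

By the proof of Proposition 2.2 (iv), the axiom (NS$_D$) says exactly that the difference between a point and each of its proper neighbors is parallel to $D$. Under this weaker assumption, compression still works for ternary directions, while entries of size 2 allow $\omega$ to be as large as possible.

**Theorem 6.1.**
(i) *Let $D$ be ternary and let $\mathcal F$ satisfy* (NS$_D$)*. If $y=x+\alpha d$ is a proper neighbor of $x$, where $d\in D$ and $\alpha>0$, then $\hat y-\hat x\in\{d,2d\}$.*
(ii) *Let $D=\{(\pm1,\pm1),(\pm1,\pm2)\}$. For every $m\ge2$, some set $\mathcal F$ of $m$ points satisfies* (NS$_D$) *and has $\omega(\mathcal F)=m-1$.*

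In particular, the hypothesis of Theorem 5.1 cannot be weakened to (NS$_D$).

### 6.2 Proof of Theorem 6.1

[Proof of (i)] We may assume $x=0$ and $y=\alpha\chi_S$, where $\chi_S$ is the characteristic vector of $S\subseteq E$. Let $e\in S$ be a witness.

A *$j$-move from $u$ toward $v$* is a step supplied by (NS$_D$) for $u$, $v$ and the coordinate $j$. It changes coordinate $j$ by some amount, its *length*, and every other coordinate by that amount or by zero. Call $z\in\mathcal F$ *intermediate* if $0<z(j)<\alpha$ for some $j\in S$. If no point is intermediate, then $\hat y-\hat x=d$. So assume that one exists.

*Step 1: No intermediate point $z$ lies in $[x,y]$.* Otherwise a $j$-move from $y$ toward $z$ has length less than $\alpha$. It ends in $[x,y]\setminus\{y\}$ with positive $e$-component, although $e$ is a witness.

*Step 2: Every intermediate point is at $\ell_\infty$-distance at least $\alpha/2$ from $[x,y]$, and some intermediate point has all its $S$-components between $0$ and $\alpha$.*

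It suffices to prove both properties for every intermediate $z$ for which the smallest box $B$ containing $x,y,z$ is minimal under inclusion. Fix $j\in S$ with $0<z(j)<\alpha$. Let $l$ be any coordinate in which $z$ lies outside $[x,y]$, say by $g>0$; one exists by Step 1. By minimality, every intermediate point in $B$ has $l$-component $z(l)$.

Suppose that $l\in S$ and $z(l)>\alpha$. A $j$-move from $x$ toward $z$ then ends at an intermediate point with $l$-component less than $\alpha$, a contradiction. The case $l\in S$, $z(l)<0$ is excluded by moving from $y$. So $l\notin S$.

The $l$-moves from $z$ toward $x$ and toward $y$ have length at most $g$, and they end at points that are not intermediate. Hence $z(j)\le g$ and $\alpha-z(j)\le g$, which gives $g\ge\alpha/2$.

*Step 3: The only possible level of $j\in S$ strictly between $0$ and $\alpha$ is $\alpha/2$.* For any other level, a $j$-move toward it from the nearer of $x$ and $y$ would contradict Step 2.

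*Step 4: Every $j\in S$ has the level $\alpha/2$.* Discard the points that have an $S$-component below $0$ or above $\alpha$. This preserves (NS$_D$), and by Step 2 some $j\in S$ still has the level $\alpha/2$. For any such $j$, moves of length $\alpha/2$ from $x$ and from $y$ give points $u$ and $v$, respectively, with $u(j)=v(j)=\alpha/2$.

If $e$ lacks the level $\alpha/2$, then $v(e)=\alpha$, and an $e$-move from $x$ toward $v$ has length $\alpha$. It changes neither $j$ nor any coordinate outside $S$. So it ends in $[x,y]\setminus\{y\}$ with $e$-component $\alpha$, a contradiction.

We may therefore take $j=e$. If some $i\in S$ lacks the level $\alpha/2$, then $u(i)=0$, and an $i$-move from $y$ toward $u$ has length $\alpha$. It changes neither $e$ nor any coordinate outside $S$, which gives the same contradiction.

Steps 3 and 4 show that $\hat y-\hat x=2d$.

[Proof of (ii)] Let $\mathcal F=\{z_0,\dots,z_{m-1}\}$, where $z_i=((-3)^i,\,2\cdot3^i)$. The differences $z_{i+1}-z_i$ have slope $\pm1$, and the differences $z_{i+2}-z_i$ have slope $\pm2$.

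If $j\ge i+3$, choose $k\in\{i+1,i+2\}$ with the parity of $j$. Then $z_k$ lies strictly between $z_i$ and $z_j$ in both coordinates, so neither of these is a proper neighbor of the other. Hence (NS$_D$) holds.

The box of $z_{m-2}$ and $z_{m-1}$ contains no other point of $\mathcal F$, and their first components are the two extreme levels. Therefore $\omega(\mathcal F)=m-1$. □

## References

[1] K. Ando, S. Fujishige, and T. Naitoh. A greedy algorithm for minimizing a separable convex function over a finite jump system. J. Oper. Res. Soc. Japan 38 (1995) 362–375.

[2] A. Bouchet and W. H. Cunningham. Delta-matroids, jump systems, and bisubmodular polyhedra. SIAM J. Discrete Math. 8 (1995) 17–32.

[3] P. Erdős and G. Szekeres. A combinatorial problem in geometry. Compositio Math. 2 (1935) 463–470.

[4] P. Favati and F. Tardella. Convexity in nonlinear integer programming. Ricerca Operativa 53 (1990) 3–44.

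[5] J. E. Graver. On the foundations of linear and integer linear programming I. Math. Programming 9 (1975) 207–226.

[6] D. Hartvigsen. Neighbor systems and the greedy algorithm. SIAM J. Discrete Math. 24 (2010) 1638–1661.

[7] K. Murota, H. Saito, and R. Weismantel. Optimality criterion for a class of nonlinear integer programs. Oper. Res. Lett. 32 (2004) 468–472.

[8] S. Onn and U. G. Rothblum. Convex combinatorial optimization. Discrete Comput. Geom. 32 (2004) 549–566.

[9] S. Shao and C. Xu. Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection. arXiv:2612.45404.

[10] A. Shioura. Neighbor systems, jump systems, and bisubmodular polyhedra. SIAM J. Discrete Math. 26 (2012) 114–144.
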